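\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Zero-Error Semi-Quantitative Group Testing: Resolution Versus Dynamic Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-adaptive, zero-error identification of $u\geq2$ positives among $N$ subjects by semi-quantitative group testing (SQGT). Suppose that the quantizer has $Q\leq 2^{2^{u/2}}$ levels and at most $\rho$ thresholds in any octave. We prove that every code, with arbitrary non-negative sample amounts and any decoder, needs $\Omega(u\log(N/2u)/\log(\rho+1))$ tests. The zero-error rate can therefore be arbitrarily far below the SQGT capacity. The restriction on $Q$ is necessary, up to the constant in the top exponent. For large $u$ and $N\geq u^2$, we match the bound within a constant factor for equidistant and logarithmic quantizers whose resolution parameter is at least $\log u\log\log u$ and whose first threshold is at least $8u^2$.
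\end{abstract}

\section{Introduction}
Group testing locates a few ``positive'' subjects in a large population by testing pools instead of individuals~\cite{D43}. In semi-quantitative group testing (SQGT), introduced by Emad and Milenkovic~\cite{EM12}, subjects may contribute different amounts of sample to a pool. A test passes the total amount contributed by the positives through a quantizer with $Q$ levels. The thresholds may be equidistant, as in a linear detector. They may also be logarithmically spaced over a wide range, as for the cycle count in quantitative PCR~\cite{WGV23}.

Emad and Milenkovic define a capacity for SQGT under vanishing error probability, which is at most $(\log Q)/u$ for $u$ positives. They also construct zero-error codes. We ask how close zero-error codes can come to this capacity when the designer may choose the sample amounts freely.

The disjunct-type codes of~\cite{EM12,EM14,EM16} use on the order of $u^2\log N$ tests, while scaled adder codes need $Q>u$. The non-adaptive scheme of Cheraghchi, Gabrys and Milenkovic~\cite{CGM21} improves on $u^2\log N$ by a factor at most logarithmic in the saturation level. With exactly $u$ positives and one threshold at $u/2$, $O(u^{3/2}\log N)$ tests suffice~\cite{DM20}. For binary pools with counts capped at $Q$, a length nearly linear in $u$ requires $Q$ to be roughly $\sqrt u$~\cite{KP21}. The only converse known to us for general thresholds and arbitrary amounts is the counting bound, which credits every test with $\log Q$ bits.

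Our main result (Theorem~\ref{thm:lower}) replaces $Q$ in the counting bound by the \emph{resolution} $\rho$, the largest number of thresholds within one octave. Unless $Q$ is doubly exponential in $u$, a test in a zero-error scheme is worth only $O(\log(\rho+1))$ bits, however many octaves the quantizer covers. With vanishing error, on the other hand, these octaves are fully usable (Proposition~\ref{prop:cap}).

We complement the bound with a construction (Theorem~\ref{thm:upper}). Together they determine the order of the optimal length for equidistant and logarithmic quantizers, when $u$ is large, $N\geq u^2$, the first threshold is at least $8u^2$, and the resolution is of order at least $\log u\log\log u$ (Theorem~\ref{thm:both}). We do not determine the order at lower resolutions. The constants are not optimized, and the results are of asymptotic interest.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:cap} estimates the capacity. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:constr} contains the constructions, and Section~\ref{sec:both} combines the bounds.

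\section{The SQGT Model}\label{sec:model}
Calligraphic letters denote sets, and $[k]=\{0,1,\dots,k-1\}$. We write $\log$ for the base-two logarithm and $H(\cdot)$ for entropy in bits. Constants in asymptotic notation are absolute unless stated otherwise.

There are $N$ subjects, $n$ tests and at most $u$ positives, where $2\leq u\leq N$. A \emph{code} specifies the amount $x_{k,i}\geq0$ of subject $i$ in test $k$. The quantizer has integer thresholds $0=\eta_0<\eta_1<\dots<\eta_{Q-1}$, with $Q\geq2$ and $\eta_Q=\infty$. It is the function with $f(z)=r$ for $\eta_r\leq z<\eta_{r+1}$. The \emph{syndrome} of a set $\cD$ of subjects is the vector $\mathbf{y}$ with entries
\[
y_k=f(\sigma_k(\cD)),\qquad \sigma_k(\cD)=\sum_{i\in\cD}x_{k,i}.
\]

\begin{defin}
A code is \emph{$u$-separable} if distinct sets of exactly $u$ subjects have distinct syndromes. It is \emph{$\bar u$-separable} if the same holds for sets of at most $u$ subjects. We write $n^*(N,u)$ for the least length of a $\bar u$-separable code with integer entries of any size. The \emph{zero-error rate} is
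\[
R_0=\limsup_{N\to\infty}\frac{\log N}{n^*(N,u)}.
\]
\end{defin}

Our lower bound needs only $u$-separability and allows real amounts. Our constructions are $\bar u$-separable and use integers.

\begin{defin}
The \emph{resolution} $\rho$ of a quantizer is the largest number of thresholds in an interval $(z,2z]$ with $z>0$. For positive integers $d$ and $w$, the quantizer is \emph{$(d,w)$-fine} if
\[
f(0)<f(w)<f(2w)<\dots<f(dw).
\]
\end{defin}

We consider two families, each with positive integer parameters $d$ and $\eta$.

The \emph{equidistant} quantizer has $Q=d+1$ and $\eta_r=r\eta$ for $r\leq d$. It is $(d,\eta)$-fine and has $\rho\leq d$.

The \emph{logarithmic} quantizer has $Q\geq 2+d\log d$ and
\[
\eta_r=\lceil\eta\,2^{(r-1)/d}\rceil,\qquad 1\leq r<Q.
\]
Here we require $\eta\geq2d$, so that the thresholds are distinct. If $\eta_r\in(z,2z]$, its unrounded value lies in $(z/2,2z]$, so $\rho\leq2d$. This quantizer is also $(d,\eta)$-fine. Indeed, $\eta_1=\eta$, and for $2\leq j\leq d$ the interval $((j-1)\eta,j\eta]$ lies in the range of the unrounded thresholds. Its endpoints are integers with ratio at least $2^{1/d}$, so it contains a threshold.

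\section{Capacity for Given Thresholds}\label{sec:cap}
Suppose that there are exactly $u$ positives and that the amounts are i.i.d.\ with distribution $P_T$. Let $y$ be the outcome of one test. Every rate $(\log N)/n$ below $H(y)/u$ is achievable with vanishing average error probability~\cite{M78}, \cite[Sec.~III]{EM12}. For given thresholds and an unrestricted alphabet, the capacity is $C=\sup_{P_T}H(y)/u$.

\begin{prop}\label{prop:cap}
Every quantizer satisfies
\[
\log Q-\log(1+\rho\lceil\log u\rceil)\leq uC\leq\log Q.
\]
\end{prop}
\begin{proof}
The upper bound holds because $y\in[Q]$. For the lower bound, support $P_T$ on $\{\eta_0,\dots,\eta_{Q-1}\}$, with distribution function $((r+1)/Q)^{1/u}$ at $\eta_r$. The largest of the $u$ amounts, $X$, is then uniform on this set.

The sum of the amounts lies in $[X,uX]$, and $X$ is a threshold. Hence $X\in[\eta_y/u,\eta_y]$, which leaves at most $1+\rho\lceil\log u\rceil$ possibilities for $X$ given $y$. Now use $H(y)\geq H(X)-H(X|y)$.
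\end{proof}

\section{A Lower Bound for Separable Codes}\label{sec:lower}
We shall find a few subjects that, if positive, hide the order of magnitude of a large population in almost all tests. The other positives are then drawn from that population.

\begin{defin}
A set $\cZ$ of subjects \emph{dominates} a set $\cP$ of subjects in test $k$ if $x_{k,i}\leq\sigma_k(\cZ)$ for all $i\in\cP$.
\end{defin}

Domination is preserved when $\cZ$ grows or $\cP$ shrinks. The next proposition halves the number of tests in which domination is not yet guaranteed. Repeated halving is in the spirit of Kierstead's bounds on order dimension~\cite{K96}. The use of a random subset comes from the disperser bound of Radhakrishnan and Ta-Shma~\cite{RT00}.

\begin{prop}\label{prop:round}
Let $\cP$ be a non-empty set of subjects, let $\cW$ be a set of $s$ tests, and let $j\geq1$ be an integer. There exist $\cZ,\cP'\subseteq\cP$ and $\cW'\subseteq\cW$, with $|\cZ|\leq j$ and $|\cW'|\leq s/2$, such that $\cZ$ dominates $\cP'$ in every test of $\cW\setminus\cW'$ and one of the following holds:
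\begin{enumerate}
\item[(a)] $|\cP'|\geq2^{-10s/j}|\cP|$;
\item[(b)] $|\cP'|\geq|\cP|/2$ and $\cW'=\emptyset$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $r=\lfloor s\min\{1/2,2/j\}\rfloor$. For a given $\cZ$, let
\[
\cE_i=\{k\in\cW:\ x_{k,i}>\sigma_k(\cZ)\}.
\]
We first choose $\cZ$ so that $|\cE_i|\leq r$ for at least half of the subjects $i\in\cP$.

If $j\geq4$, draw $i,z_1,\dots,z_j$ independently and uniformly from $\cP$, and let $\cZ=\{z_1,\dots,z_j\}$. A test belongs to $\cE_i$ only if the first of the $j+1$ draws has strictly the largest amount in it. By symmetry, $\E|\cE_i|\leq s/(j+1)$. Fix a set $\cZ$ for which this bound holds on average over $i$, and apply Markov's inequality.

If $j\leq3$, then $r=\lfloor s/2\rfloor$. Draw $i$ and $z$ independently and uniformly. The tests with $x_{k,i}>x_{k,z}$ and those with $x_{k,z}>x_{k,i}$ form disjoint subsets of $\cW$ with the same distribution. The first therefore has size at most $r$ with probability at least $1/2$, and some $\cZ=\{z\}$ works.

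If $r=0$, the subjects with $\cE_i=\emptyset$ give (b). Otherwise $s\geq2$. Choose $\cW'$ uniformly among the subsets of $\cW$ of size $s'=\lfloor s/2\rfloor\geq\max\{r,s/3\}$. It contains a given set of size at most $r$ with probability at least
\[
\binom{s'}{r}\Big/\binom{s}{r}\geq\Big(\frac{s'}{es}\Big)^r\geq(3e)^{-r}.
\]
Let $\cP'=\{i\in\cP:\cE_i\subseteq\cW'\}$. For some choice of $\cW'$,
\[
|\cP'|\geq\tfrac12(3e)^{-r}|\cP|\geq2^{-5r}|\cP|,
\]
and (a) follows from $r\leq2s/j$.
\end{proof}

The early rounds involve many tests, so we spend many subjects on them. The late rounds use one subject each.

\begin{prop}\label{prop:dom}
For every code, integer $h\geq0$ and real $b>0$, there are sets $\cZ$ and $\cP$ of subjects with
\[
|\cZ|\leq h+b,\qquad |\cP|\geq\tfrac12N2^{-144n/b},
\]
such that $\cZ$ dominates $\cP$ in all but at most $2^{-h}n$ tests.
\end{prop}
\begin{proof}
Let $\kappa=\sum_{l\geq0}2^{-l/2}<3.5$. Start with all subjects and all tests. In round $l=0,\dots,h-1$, apply Proposition~\ref{prop:round} with
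\[
j_l=\lceil2^{-l/2}b/\kappa\rceil
\]
and replace $(\cP,\cW)$ by $(\cP',\cW')$. Stop early if $\cW$ becomes empty. Let $\cZ$ be the union of the dominating sets.

Then $|\cZ|\leq\sum_lj_l\leq h+b$, and $\cZ$ dominates the final $\cP$ outside the final $\cW$, which has size at most $2^{-h}n$. Case (b) is used at most once. Round $l$ starts with at most $2^{-l}n$ tests, so the rounds of case (a) reduce $\log|\cP|$ by at most
\[
\sum_{l}\frac{10\cdot2^{-l}n}{j_l}\leq\frac{10\kappa^2n}{b}\leq\frac{144n}{b}.\qedhere
\]
\end{proof}

In a dominated test, the octave of the sum has bounded entropy, however many further positives are added.

\begin{prop}\label{prop:ent}
Let $\beta\geq0$. Let $V$ equal $\beta$ plus the sum of $t$ numbers drawn uniformly, without replacement, from a finite list of numbers in $[0,\beta]$. Then $H(f(V))\leq\log(12(\rho+1))$.
\end{prop}
\begin{proof}
The case $\beta=0$ is trivial, so let $\beta>0$ and $\nu=\E V$. The draws have non-positive covariances, and each draw $X$ satisfies $X^2\leq\beta X$. Hence $\operatorname{Var}V\leq\beta\nu$. Since $V\geq\beta$,
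\begin{equation}\label{eq:three}
\E\Big[\frac V\nu+\frac\nu V\Big]=2+\E\Big[\frac{(V-\nu)^2}{V\nu}\Big]\leq3.
\end{equation}

Let $J$ be the integer with $V\in(2^{J-1}\nu,2^J\nu]$. Put $\omega(j)=2^{j-1}$ for $j\geq1$ and $\omega(j)=2^{-j}$ for $j\leq0$. Then $\omega(J)\leq\max\{V/\nu,\nu/V\}$, and $1/(4\omega(j))$ is a probability mass function on the integers. Gibbs' inequality, Jensen's inequality and~\eqref{eq:three} give
\[
H(J)\leq\E\log(4\omega(J))\leq\log12.
\]
Given $J$, the outcome $f(V)$ takes at most $\rho+1$ values.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider any quantizer with $Q$ levels and resolution $\rho$. Put $h=\lceil\log\log Q\rceil$ and $A=\log(24(\rho+1))$. If $u>h$, then every $u$-separable code with non-negative real entries satisfies
\[
n\geq\frac{(u-h)\log(N/2u)}{(\sqrt A+12)^2}.
\]
In particular,
\[
R_0\leq\frac{\log\rho+O\big(\sqrt{\log(2\rho)}\big)}{u-\lceil\log\log Q\rceil}.
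\]
\end{theorem}
\begin{proof}
Let $v=u-h$ and $0<\epsilon<1$. Take $\cZ$ and $\cP$ from Proposition~\ref{prop:dom} with $b=\epsilon v$, and put $t=u-|\cZ|$. Then $t\geq(1-\epsilon)v>0$. We claim that
\begin{equation}\label{eq:claim}
t\log(|\cP|/u)\leq nA.
\end{equation}
This is clear if $|\cP|\leq u$. Otherwise, let $\mathcal{T}$ be a uniformly random $t$-subset of $\cP\setminus\cZ$, and let $\mathbf{y}$ be the syndrome of $\cZ\cup\mathcal{T}$. This set has exactly $u$ elements, so $\mathbf{y}$ determines $\mathcal{T}$. Therefore
\[
H(\mathbf{y})=\log\binom{|\cP\setminus\cZ|}{t}\geq t\log\frac{|\cP|-|\cZ|}{u-|\cZ|}\geq t\log\frac{|\cP|}{u}.
\]

If $\cZ$ dominates $\cP$ in test $k$, then Proposition~\ref{prop:ent} with $\beta=\sigma_k(\cZ)$ gives $H(y_k)\leq A-1$. The other tests have total entropy at most $2^{-h}n\log Q\leq n$. Hence $H(\mathbf{y})\leq nA$, which proves~\eqref{eq:claim}.

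Combining~\eqref{eq:claim} with the lower bound on $|\cP|$ gives
\[
v\log\frac{N}{2u}\leq n\Big(\frac{A}{1-\epsilon}+\frac{144}{\epsilon}\Big).
\]
For $\epsilon=12/(\sqrt A+12)$, the bracket equals $(\sqrt A+12)^2$.
\end{proof}

\begin{remark}
For fixed $\epsilon>0$ and $\log\log Q\leq(1-\epsilon)u$, Theorem~\ref{thm:lower} bounds $u\log(N/2u)/n$ by $O_\epsilon(\log(\rho+1))$ for large $u$. No such bound holds when $\log\log Q$ is about $(1+\epsilon)u$.

To see this, we use the construction in Spencer's paper~\cite{S71}. It gives $n=O(u2^u\log\log N)$ linear orders of $N$ subjects such that each subject lies above any $u$ others in some order. Let $c=\lceil\log(u+1)\rceil$, $\eta_r=2^r$ for $r\geq 1$, and $Q=cN+1$, so that $\rho=1$. Use one test per order, in which the subject of rank $i\in\{1,\dots,N\}$ has amount $2^{ci}$. This amount is a threshold that $u$ lower subjects cannot reach together, so the code is $\bar u$-separable. If $\log\log N=\lceil(1+\epsilon)u\rceil$, then $u\log(N/2u)/n=\Omega_\epsilon(2^{\epsilon u}/u)$.
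\end{remark}

\section{Code Construction}\label{sec:constr}
In a $(d,w)$-fine quantizer, a test whose amounts are multiples of $w$ reports every sum below $dw$ exactly. The difficulty is to handle worst-case sets of positives when $d$ is much smaller than $u$.

\subsection{Combinatorial Construction}
For large $d$, the classical power-sum construction behind BCH codes~\cite{BR60} applies directly. We include it for completeness.

\begin{prop}\label{prop:bch}
If the quantizer is $(d,w)$-fine and $d\geq2u^2$, then $R_0\geq\frac1u\log\frac{d}{2u}$.
\end{prop}
\begin{proof}
Choose a prime $p\in(d/2u,d/u]$, so that $p>u$. Identify the subjects with the non-zero elements of $\mathbb{F}_{p^l}$. Give subject $\alpha$ the $ul$ coordinates of $(\alpha,\alpha^2,\dots,\alpha^u)$ over $\mathbb{F}_p$, read as integers in $[p]$ and multiplied by $w$. All sums are below $dw$, so the syndrome determines the first $u$ power sums of $\cD$. Since $p>u$, Newton's identities determine $\prod_{\alpha\in\cD}(1-\alpha X)$, and hence $\cD$. Let $l\to\infty$.
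\end{proof}

For small $d$, we count the positives in a pool by testing it at several dilutions.

\begin{prop}\label{prop:count}
Let the quantizer be $(d,w)$-fine with $d\geq6$ and $w\geq8u^2$, and let $1\leq B\leq u$. There is a set $\mathcal{A}\subseteq\{1,\dots,w\}$ of size at most $1+64B/d$ with the following property. For all integers $0\leq c<c'$ with $c\leq B$, some $a\in\mathcal{A}$ has $f(ac)<f(ac')$.
\end{prop}
\begin{proof}
By monotonicity we may take $c'=c+1$. The amount $a=w$ handles all $c<d$. For each integer $i\geq0$ with $2^id\leq B$, put
\[
\Delta=\Big\lfloor\frac{w}{2^{2i+3}d}\Big\rfloor,\qquad a_l=(2^{i+1}d+l)\Delta\quad(l\geq0).
\]
Since $2^{2i+3}d\leq8B^2\leq w$, we have $\Delta\geq1$, and hence $\Delta\geq w/(2^{2i+4}d)$. Include $a_l$ in $\mathcal{A}$ for all $l\in[2^{i+5}]$. These amounts are at most $w/4+4w/d\leq w$. Over all $i$, there are at most $64B/d$ of them.

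Let $2^id\leq c<2^{i+1}d$. Then $a_0c<dw/2$, so $j=\lceil a_0c/w\rceil+1$ is at most $d$. By fineness, there is a threshold $\tau\in((j-1)w,jw]$, and it satisfies $a_0c<\tau<a_0c+2w$. Let $l$ be the largest integer with $a_lc<\tau$. We have $l\Delta c<2w$ and $\Delta c\geq w/2^{i+4}$, so $l<2^{i+5}$ and $a_l\in\mathcal{A}$. Finally, $a_l\geq c\Delta$, which gives
\[
a_lc<\tau\leq a_{l+1}c\leq a_l(c+1).\qedhere
\]
\end{proof}

\subsection{Probabilistic Construction}
Sparse tests with random amounts separate sets that differ substantially. Closer sets are treated one distance scale at a time, as in multiscale designs for sparse recovery~\cite{GSTV07}.

\begin{theorem}\label{thm:upper}
Let the quantizer be $(d,w)$-fine, where $w\geq8u^2$ and $d$ exceeds an absolute constant. For every $N$ there is a $\bar u$-separable code with entries in $[dw]$ and length
\[
n\leq1+\frac{2u\log N}{\log d}\left(1+O\Big(\frac{\log\log d}{\log d}+\frac{\log u\log d}{d}\Big)\right).
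\]
\end{theorem}
\begin{proof}
Put $t_0=u/\log^2d$. Let $\cD\neq\cD'$ be sets of at most $u$ subjects, and let $g$ be the size of their symmetric difference.

\textbf{Step 1: pairs with $g\geq t_0$.} Let $\Lambda=\log^3d$ and $M=\lfloor d/(6\Lambda)\rfloor$. Form a random test by selecting each subject independently with probability $\min\{1,\Lambda/u\}$. Each selected subject receives $w$ times an independent uniform element of $[M]$. Consider three events.
\begin{itemize}
\item No element of the symmetric difference is selected. This has probability at most $e^{-\Lambda t_0/u}\leq1/d$.
\item Some such element is selected, but the two sums are equal. Conditioning on the selections and on all other amounts bounds the probability by $1/M$.
\item At least $6\Lambda$ elements of $\cD$ are selected. The expected number is at most $\Lambda$, so Chernoff's bound gives probability at most $2^{-6\Lambda}\leq1/d$.
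\end{itemize}
If none of them occurs, the sums are distinct multiples of $w$, and one is below $dw$. The outcomes then differ. Thus a test fails to separate the pair with probability at most $3/M$. There are at most $N^{2u}$ unordered pairs. By the union bound, some choice of
\begin{equation}\label{eq:far}
1+\Big\lfloor\frac{2u\log N}{\log(M/3)}\Big\rfloor
\end{equation}
tests separates all pairs with $g\geq t_0$. Here $\log(M/3)=\log d-O(\log\log d)$.

\textbf{Step 2: pairs with $g<t_0$.} For each $t\in\{1,2,4,\dots\}$ with $t<t_0$, put $K=100t\lceil\ln N\rceil$. We claim that there are $K$ pools with two properties:
\begin{enumerate}
\item[(i)] every set with size in $[t,2t)$ meets at least $K/11$ pools in exactly one element;
\item[(ii)] every subject lies in at most $K/t$ pools.
\end{enumerate}
Place each subject in each pool independently with probability $1/(2t)$. A set as in (i) meets a pool exactly once with probability at least
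\[
\frac12\Big(1-\frac1{2t}\Big)^{2t-1}\geq\frac1{2e}>\frac2{11}.
\]
By Chernoff's bound, it violates (i) with probability at most $e^{-K/44}\leq N^{-2t}$. There are at most $N^{2t-1}$ such sets. A subject violates (ii) with probability at most $e^{-K/(6t)}\leq N^{-16}$. Since $N^{-1}+N^{-15}<1$, the claim follows.

Take $\mathcal{A}$ from Proposition~\ref{prop:count} with $B=\min\{u,11u/t\}$. For each pool and each $a\in\mathcal{A}$, add a test in which the members of the pool have amount $a$ and all others have amount zero.

Suppose that $t\leq g<2t$. By (ii), the intersections of $\cD$ with the pools have total size at most $uK/t$. Hence fewer than $K/11$ pools contain more than $B$ elements of $\cD$. By (i), one of the other pools contains exactly one element of the symmetric difference. The counts of $\cD$ and $\cD'$ in this pool differ, and the smaller is at most $B$. By Proposition~\ref{prop:count}, one of the added tests separates the pair.

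Scale $t$ uses at most $K(1+64B/d)=O((t+u/d)\log N)$ tests. All scales together use
\[
O\Big(\Big(\frac{u}{\log^2d}+\frac{u\log u}{d}\Big)\log N\Big)
\]
tests. Adding~\eqref{eq:far} proves the theorem.
\end{proof}

\section{Equidistant and Logarithmic Thresholds}\label{sec:both}
For the two families of Section~\ref{sec:model}, the lower bound and the constructions have the same order.

\begin{theorem}\label{thm:both}
Let $u$ exceed an absolute constant, and let $d\geq\log u\log\log u$ and $\eta\geq8u^2$. Consider the equidistant quantizer, or a logarithmic quantizer with $Q\leq2^{2^{u/2}}$. For all $N\geq u^2$,
\[
n^*(N,u)=\Theta\Big(1+\frac{u\log N}{\log d}\Big).
\]
If moreover $u\to\infty$ and $\log\log Q=o(u)$, then:
\begin{enumerate}
\item[(a)] $R_0\leq(1+o(1))(\log d)/u$;
\item[(b)] $R_0\geq(\frac12-o(1))(\log d)/u$ if $d/(\log u\log\log u)\to\infty$;
\item[(c)] $R_0\sim(\log d)/u$ if $\log d/\log u\to\infty$.
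\end{enumerate}
\end{theorem}
\begin{proof}
For $N\geq u^2\geq16$, we have $\log(N/2u)\geq\frac14\log N$. In the logarithmic case, the lower bound on $n^*$ and part (a) follow from Theorem~\ref{thm:lower}, because $\rho\leq2d$ and $u-h\geq\lfloor u/2\rfloor$, with $h=o(u)$ in part (a). In the equidistant case, both follow from $\binom Nu\leq(d+1)^n$.

Both quantizers are $(d,\eta)$-fine. Write $d=\lambda\log u\log\log u$ with $\lambda\geq1$. Then
\[
\frac{\log u\log d}{d}=O\Big(\frac{\log(2\lambda)}{\lambda}\Big),
\]
so Theorem~\ref{thm:upper} gives the upper bound on $n^*$ and part (b). Part (c) follows from (a) and Proposition~\ref{prop:bch}.
\end{proof}

\begin{remark}
The two families compare very differently with capacity. For equidistant thresholds with $\eta\geq8u^2$, zero-error codes reach a fraction $\frac12-o(1)$ of capacity as $u\to\infty$, once $Q/(\log u\log\log u)\to\infty$. For logarithmic thresholds with $\eta\geq8u^2$, $d=u$ and $Q=2^u$, Proposition~\ref{prop:cap} gives $C=1-o(1)$, whereas $R_0=\Theta((\log u)/u)$.
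\end{remark}

\end{document}
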